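# ON THE DISTRIBUTION PROBLEM FOR WAIT-AND-SEE LINEAR PROGRAMS: MATCHING BOUNDS ON BLACK-BOX SOLVES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patel (1977) bounded the mean optimal value of a linear program with $k$ random right hand sides. He remarked that his method extends to the variance, the higher moments and the distribution. We determine, up to constant factors, how many black-box solves these tasks need in the worst case, for fixed $k\ge2$ and small error $\varepsilon$.

Let $\Gamma\ge2$ bound the ratio of the nonzero shadow prices. For a density bounded above and below on a box, finding the distribution function deterministically takes order $\varepsilon^{-k/2}\min(\log\Gamma,1/\varepsilon)^{1/2}$ solves. For arbitrary independent components the order is $\varepsilon^{-k}$. In both cases we also find the randomized order, with its logarithmic factor. No deterministic bound holds for all densities. When all prices are positive and the density is bounded above and below, finding the variance or a higher absolute central moment to relative error $\varepsilon$ takes order $\varepsilon^{-k/2}(\log\Gamma)^k$ deterministic solves.

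## Introduction

A planner who adds capacity to a system with uncertain supplies needs to know how often its performance will be poor, as well as its average performance. Patel [1] met such a decision in the design of a milk grid for India. Each year's operations are a linear program, solved after the supplies are known. His algorithm brackets the mean optimal value by splitting the range of the supplies into boxes, and he notes that his bound on the number of splits does not depend on the distribution. He ends by proposing extensions to the variance, the higher moments and the distribution function.

This paper finds the least possible cost of those extensions. As in [1], the program may be large while the number $k$ of random elements is small. We treat the program as a black box and count its solves. Suppose the nonzero shadow prices lie in $[1,\Gamma]$ with $\Gamma\ge2$, and put $M=\log\Gamma$. Call a density *regular* if it lies between two positive constants on the box. For fixed $k\ge2$, the worst-case numbers of solves needed to find the distribution function within a small $\varepsilon$ have the following orders.

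| Distribution | Deterministic | Randomized |
|---|---|---|
| Any regular density | $\varepsilon^{-k/2}\min(M,1/\varepsilon)^{1/2}$ | the same, with $\varepsilon$ replaced by $(\varepsilon^2/\log\frac1\varepsilon)^{2/(k+3)}$ |
| Worst density bounded by $D$ | $(D/\varepsilon)^{(k-1)/2}\min(1/\varepsilon,\sqrt{DM/\varepsilon})$ | not treated |
| Worst independent components | $\varepsilon^{-k}$ | $(\varepsilon^{-2}\log\frac1\varepsilon)^{k/(k+1)}$ |

The second row grows without limit in $D$. So no deterministic extension to the distribution function can keep Patel's independence of the distribution. The first row shows that the spread of the prices matters, but never by more than a factor of order $\varepsilon^{-1/2}$. For the variance in relative error there is no such ceiling.

The classical methods for the distribution problem enumerate bases [2,3], and work on guaranteed bounds has concentrated on expectations [4]. Integrating a bounded convex function over a cube takes order $\varepsilon^{-k/2}$ evaluations [5], and a bounded monotone one takes order $\varepsilon^{-k}$ [6].

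Two other lines of work are closer to ours. Cornelissen, Apers and Gribling [7] find, up to logarithms, the query complexity of the volume of one convex body, which corresponds to a single point of the distribution function. The exponent $(k+1)/2$, which our first row reaches for large $M$, is known from the discrepancy of point sets with respect to convex sets [8,9]. Neither covers adaptive algorithms that see values and prices and must be right at every level at once. As far as we know, the orders above are new.

We borrow the count of convex sets due to Dudley [10] and its use for random convex hulls as in Brunel [11]. We also use sandwiching of a convex function of one variable [12], Heinrich's multilevel sampling [13], and Bakhvalov's method of disjoint bumps (see [14]).

## Some results needed for the algorithm

Scale the box to $S=[0,1]^k$, where $k\ge2$. Put $d=k-1$ and $\mathbf 1=(1,\dots,1)$.

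**Problem (P)**

$$z(e)=\max\{px:\ A_1x\le e,\ A_2x\le b,\ x\ge0\}.$$

We assume that (P) is feasible and bounded for $e\in S$. Then $z$ is concave, nondecreasing and piecewise linear. Its *shadow prices* are its partial derivatives on its full-dimensional pieces in $S$. For $\Gamma\ge2$, let $\mathcal P(\Gamma)$ be the class of programs, of any size, whose nonzero shadow prices lie in $[1,\Gamma]$. Every program belongs to such a class once its objective is scaled.

An algorithm knows $\Gamma$ and the law of the random vector $\tilde e\in S$. A *solve* at $e\in S$ returns $z(e)$ and the supergradients of $z$ at $e$. Our algorithms use only the value. Only solves are counted.

Put $G(t)=\Pr(z(\tilde e)\ge t)$. The *error* of an estimate $\hat G$ is $\sup_t|\hat G(t)-G(t)|$. A randomized algorithm has a fixed budget of solves and must meet its error bound with probability at least $2/3$.

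Constants in $O$ and $\asymp$ depend only on $k$, and on the bounds of the density when it is called regular. They never depend on $\varepsilon$ or $\Gamma$.

Two solves give $z(0)$, which we may take to be $0$, and $t^*=z(\mathbf 1)\le k\Gamma$. Thus $G(t)=1$ for $t\le0$ and $G(t)=0$ for $t>t^*$. Let

$$K_t=\{e\ge0:\ z(e\wedge\mathbf 1)\ge t\},$$

where $\wedge$ is the componentwise minimum. Testing membership in $K_t$ costs at most one solve.

Call $K\subset\mathbb R^k_+$ *admissible* if it is closed, convex, upward closed and contains $\mathbf 1$. For $t\le t^*$ the set $K_t$ is admissible.

We use the coordinates $e(y,s)=(y_1+s,\dots,y_d+s,s)$. They preserve volume, and points of $S$ have $y\in Y=[-1,1]^d$. An admissible set has the form $\{s\ge g_K(y)\}$, where $g_K$ is convex and 1-Lipschitz in the maximum norm. Moreover $g_{\min}\le g_K\le g_{\min}+1$, where $g_{\min}(y)=\max(0,-y_1,\dots,-y_d)$.

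Put $g(y,t)=g_{K_t}(y)$ for $t\le t^*$, and $g(y,t)=g(y,t^*)+t-t^*$ for $t>t^*$. If $\tilde e$ has a density $f\le D$, then for $t\le t^*$

$$G(t)=\int_Y\Phi(y,g(y,t))\,dy,\qquad \Phi(y,s)=\int_s^\infty f(e(y,s'))\,ds'. \tag{1}$$

The function $\Phi$ is nonincreasing and $D$-Lipschitz in $s$.

**Result 1**

For each $y$, the function $g(y,\cdot)$ is convex, nondecreasing and 1-Lipschitz.

**Proof**

On $S$, $z$ is a minimum of affine functions with coefficients in $\{0\}\cup[1,\Gamma]$. So every slope of $\zeta(s)=z(e(y,s)\wedge\mathbf 1)$, for $s\ge g_{\min}(y)$, is $0$ or at least $1$. Since $\zeta$ is concave and reaches $t^*$, its slope is at least $1$ until it does. Hence $g(y,\cdot)$ is first constant, then the inverse of $\zeta$, and finally of slope $1$. (Q.E.D.)

**Lemma 1**

Let $0<\delta\le1$. For admissible $K$, a deterministic procedure with $O(\delta^{-d/2})$ membership tests finds functions $g^-\le g_K\le g^+$ on $Y$ with $\int_Y(g^+-g^-)\le\delta$.

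**Proof**

Write $\Delta(v,\xi)=g_K(v+\xi)+g_K(v-\xi)-2g_K(v)\ge0$. Let $X_h=h\mathbb Z^d\cap[-k,k]^d$. For a fixed nonzero integer vector $n$,

$$\sum_{v\in X_h}\Delta(v,hn)=O(h^{2-d}). \tag{2}$$

Indeed $X_h$ splits into $O(h^{1-d})$ progressions of step $hn$, and along each the sum telescopes to $O(h)$.

For $h=1,\frac12,\frac14,\dots$ we find $g_K$ on $X_h$ to within $h^2$. For $h=1$ we use $g_{\min}$. A new point $v\in X_h$ is the midpoint of two points $v\pm hn$ of $X_{2h}$, with $n\in\{0,1\}^d$. The mean of their estimates is within $4h^2+\Delta(v,hn)/2$ of $g_K(v)$. Moving from this mean in steps of $h^2$ locates $g_K(v)$ in $O(1+\Delta(v,hn)/h^2)$ tests. By (2) this stage costs $O(h^{-d})$, and so do all stages up to it together.

Take a cube of the final grid in $Y$, with lowest vertex $v$. Let $n_i$ be the unit vectors and put $\omega(v)=\sum_i\Delta(v,dh\,n_i)$. Subtract from $g_K$ an affine function supporting it at $v$. Each point of the cube is the mean of $d$ points, one on each segment $[v,v+dh\,n_i]$. So the remainder lies in $[0,\omega(v)]$ on the cube. The multilinear interpolant $Ig_K$ therefore satisfies

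$$Ig_K-\omega(v)\le g_K\le Ig_K .$$

Both bounds are known to within $O(h^2)$, and $h^d\sum_v\omega(v)=O(h^2)$ by (2). Take $h$ to be a small multiple of $\sqrt\delta$. (Q.E.D.)

**Lemma 2**

Let $f\le D$ and $0<\varepsilon\le1$. There is a list of $O(\varepsilon^{-1}(D/\varepsilon)^{d/2})$ points, independent of the program, with the following property. The values of $z$ on the list determine nested sets $K'_t\subset K_t$ with $\Pr(K_t\setminus K'_t)\le\varepsilon$ for all $t$.

**Proof**

Apply Lemma 1 with $\delta=\varepsilon/(3D)$. It makes at most $H=O(\delta^{-d/2})$ tests, so it has at most $2^H$ outcomes. Each outcome gives sets with $K^-\subset K\cap S\subset K^+$ and $\Pr(K^+\setminus K^-)\le\varepsilon/3$.

Draw $\lceil 3(2H+1)/\varepsilon\rceil$ independent points from $f$. With positive probability they meet every set $K_1^-\setminus K_2^+$, formed from two outcomes, that has probability at least $\varepsilon/3$. Fix such a list and add $\mathbf 1$ to it.

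Let $K'_t$ be the upward closure of the convex hull of the listed points with $z\ge t$. For $t\le t^*$ it is admissible, and $K_t\setminus K'_t$ contains no listed point. So $\Pr(K_t^-\setminus (K'_t)^+)<\varepsilon/3$, which gives the claim. For $t>t^*$ both sets are empty. (Q.E.D.)

**Lemma 3**

Suppose we know nested sets $K'_t\subset K_t$ with $\Pr(K_t\setminus K'_t)\le\delta$ for all $t$. Then $n\ge2$ further solves at random points give, with probability at least $2/3$, the error

$$O\Big(\sqrt{\delta\log n/n}+\log n/n\Big).$$

**Proof**

Estimate $G(t)$ by $\Pr(K'_t)$ plus the frequency of $K_t\setminus K'_t$ in $n$ independent copies of $\tilde e$. The $t$-axis splits into $O(n)$ intervals on which $\Pr(K_t)$ and $\Pr(K'_t)$ each vary by at most $1/n$. On one interval, all the sets $K_t\setminus K'_t$ lie between two fixed sets whose probabilities differ by at most $2/n$. Apply Bernstein's inequality to these $O(n)$ sets, each of probability at most $\delta+2/n$. (Q.E.D.)

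## Algorithm

Patel's algorithm splits boxes of right hand sides. Ours splits intervals of objective values. It has a parameter $\delta\in(0,1]$ and assumes $f\le D$.

1. Start with the intervals $B_0=[t^*-1,t^*]$ and $B_j=[t^*-2^j,\,t^*-2^{j-1}]$ for $1\le j\le\lceil\log_2k\Gamma\rceil$. They cover $[0,t^*]$.

2. Take an unexamined interval, with centre $t_0$ and length $\ell$. Apply Lemma 1 at the levels $t_0-\ell$, $t_0$ and $t_0+\ell$. A level above $t^*$ is handled by shifting the result for $t^*$. Put
$$w(y)=g^+(y,t_0-\ell)+g^+(y,t_0+\ell)-2g^-(y,t_0).$$
Let $U(y,t)$ be affine in $t$ and equal to $g^+(y,t)$ at $t=t_0\pm\ell$.

3. If $\int_Yw\le5\delta$, call the interval *dead*. Otherwise replace it by its two halves. Repeat from step 2 until every interval is dead.

4. For $t$ in a dead interval, report
$$\int_Y\Phi(y,U(y,t))\,dy\ \le\ G(t)\ \le\ \int_Y\Phi(y,U(y,t)-w(y))\,dy .$$

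## Proof of the rate of convergence of the algorithm

**Lemma 4**

The reported bounds are valid and differ by at most $5D\delta$. If $M\le1/\delta$, the algorithm examines $O(\sqrt{M/\delta})$ intervals and makes $O(\delta^{-k/2}\sqrt M)$ solves.

**Proof**

The residual $R=U-g$ is concave in $t$ and nonnegative at $t_0\pm\ell$. So for $|t-t_0|\le\ell$,

$$0\le R(y,t)\le R(y,t)+R(y,2t_0-t)\le 2R(y,t_0)\le w(y). \tag{3}$$

With (1), this proves the first statement.

Put $V(t)=\int_Yg(y,t)\,dy$. This function is convex and nondecreasing. Its slope, and its total increase on $(-\infty,t^*]$, are at most $2^d$. An interval is split only if

$$V(t_0-\ell)+V(t_0+\ell)-2V(t_0)>\delta. \tag{4}$$

Let $\ell_j$ be the length of $B_j$. Put $\alpha_0=2^d$, and for $j\ge1$ put $\alpha_j=\ell_jV'(t^*-\ell_j/2)$, using the right derivative. At all levels used for subintervals of $B_j$, the slope of $V$ is at most $\alpha_j/\ell_j$. For $j\ge1$, convexity gives

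$$\alpha_j\le4\,[V(t^*-\ell_j/4)-V(t^*-\ell_j/2)].$$

These increments are over nonoverlapping intervals, so $\sum_j\alpha_j=O(1)$.

Sum the left side of (4) over the $2^i$ subintervals of $B_j$ at depth $i$. The sum telescopes to at most $\alpha_j2^{-i}$. So the number of splits within $B_j$ is at most

$$\sum_{i\ge0}\min(2^i,\ \alpha_j2^{-i}/\delta)=O\big(\sqrt{\alpha_j/\delta}\big).$$

There are $O(M)$ values of $j$. By the Cauchy–Schwarz inequality, $O(M+\sqrt{M/\delta})$ intervals are examined. When $M\le1/\delta$ the second term dominates. Each interval costs $O(\delta^{-d/2})$ solves. (Q.E.D.)

Random sampling sharpens the output without changing the order of the cost.

**Lemma 5**

Let $f$ be regular, $\delta\le1/2$ and $M\le1/\delta$. A randomized algorithm with $O(\delta^{-k/2}\sqrt M)$ solves has error $O\big(\delta^{(k+3)/4}\sqrt{\log(1/\delta)}\big)$.

**Proof**

Run the algorithm and put $m=\lceil\delta^{-d/2}\rceil$. We spend $O(m)$ further solves on each dead interval. Fix one, and let $W=\int_Yw\le5\delta$. If $W=0$ there is nothing to do.

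By (3) and concavity, $R(y,\cdot)$ has Lipschitz constant $2w(y)/\ell$ on the interval itself. Given $y$ and $i\ge1$, find $R(y,t)$ to within $2^{-i}w(y)$ at $2^i+1$ equally spaced levels, by $i$ bisections at each. Subtract from $U(y,t)$ the estimate at the nearest level. This costs $O(i2^i)$ solves and defines a function $g_i$ with

$$|g_i(y,t)-g(y,t)|\le2^{1-i}w(y).$$

The same inequality holds for $g_0=U$.

Let $L=\lceil\frac12\log_2m\rceil$. For $i=1,\dots,L$ draw $m_i=\lceil m2^{-3i/2}\rceil$ independent points $y$ from the density $w/W$. Put

$$\hat G(t)=\int_Y\Phi(y,g_0)\,dy+\sum_{i=1}^L\frac1{m_i}\sum_{y}\frac{W}{w(y)}\big[\Phi(y,g_i)-\Phi(y,g_{i-1})\big],$$

where $g_i$ stands for $g_i(y,t)$. The cost is $O(\sum_im_i\,i2^i)=O(m)$.

The expectations telescope, so the bias is $O(\delta2^{-L})=O(\delta/\sqrt m)$. The random terms are independent, and each term of stage $i$ is $O(\delta2^{-i}/m_i)$. The squares of these bounds sum to $O(\delta^2/m)$.

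Evaluate $\hat G$ at $\lceil m/\delta\rceil+1$ equally spaced levels in each dead interval. The total number of levels is polynomial in $1/\delta$. By Hoeffding's inequality, with probability at least $2/3$ all these estimates have error $O(\delta\sqrt{\log(1/\delta)/m})$.

On $B_j$ the function $G$ has Lipschitz constant $O(\alpha_j/\ell_j)$, by (1). So it changes by $O(\delta/m)$ between neighbouring levels, and we may report the estimate at the nearest one. (Q.E.D.)

## Some results needed for the lower bounds

A *bump family* is a family of $C^2$ functions $z_\sigma=z_0+\sum_j\sigma_j\rho_j$ on $S$, indexed by finitely many bits $\sigma_j\in\{0,1\}$. We require that the $\rho_j$ have disjoint compact supports. We also require that every $z_\sigma$ have a negative definite Hessian and partial derivatives in $[1,\Gamma]$.

**Result 2**

Up to a common additive constant, a bump family can be approximated uniformly by value functions of programs in $\mathcal P(\Gamma)$ with positive prices. The answer to a solve at $e$ depends on at most one bit, which is determined by $e$. It depends on $\sigma_j$ only if $e$ lies in a prescribed neighbourhood of the support of $\rho_j$.

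**Proof**

Add a constant to make all the $z_\sigma$ nonnegative. Let $e\mapsto\alpha+\pi e$ range over the tangent planes of $z_\sigma$ at a grid of mesh $\eta$ in $S$. Their minimum is

$$\max\{v:\ x\le e,\ \ v-\pi x\le\alpha\text{ for each plane},\ \ x\ge0,\ v\ge0\},$$

which has the form (P).

The plane taken at $x$ exceeds $z_\sigma(e)$ by an amount between two positive multiples of $|x-e|^2$, uniformly over the finite family. So the minimum tends uniformly to $z_\sigma$ as $\eta\to0$. Also, the planes active at $e$ come from points within a fixed multiple of $\eta$ from $e$. For small $\eta$ this neighbourhood of $e$ meets at most one support. (Q.E.D.)

If $\tilde e$ has a density, then $z_\sigma(\tilde e)$ has no atoms. So the distribution functions and moments converge as well, and we may calculate with the smooth functions.

Say that a bump family has *type $(T,m,\gamma)$* if its bits $\sigma_{lj}$ form $T$ layers of $m$ bits each, and there are levels $t_l$ with

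$$G_\sigma(t_l)=G_0(t_l)+\sum_{j=1}^m\gamma_{lj}\sigma_{lj},\qquad\gamma_{lj}\ge\gamma>0. \tag{5}$$

**Lemma 6**

Suppose $\tilde e$ has a density and a family of type $(T,m,\gamma)$ exists.

(a) A deterministic algorithm with fewer than $Tm/2$ solves has worst-case error at least $\gamma m/5$.

(b) Suppose $T$ exceeds an absolute constant and $\log T\le m$. Then a randomized algorithm with at most $Tm/4$ solves cannot achieve error $c\gamma\sqrt{m\log T}$, where $c>0$ is absolute.

**Proof**

(a) Run the algorithm on $\sigma=0$. In some layer at least $m/2$ bits are unseen. Setting them to $1$ changes no answer, and it changes $G(t_l)$ by at least $\gamma m/2$.

(b) It suffices to consider a deterministic algorithm and uniformly random bits. Reveal the bit associated with each solve. At the end, at least $T/2$ layers have at least $m/2$ unseen bits. Given the history, the unseen bits are independent and fair.

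In such a layer, split the unseen bits into $L=\lfloor\frac16\log T\rfloor$ groups of size at least $m/(4L)$. The centred contribution of a group to (5) is symmetric, with variance at least $\gamma^2m/(16L)$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality it is at least $\frac18\gamma\sqrt{m/L}$ with probability at least $3/32>\exp(-3)$.

So $G_\sigma(t_l)$ exceeds its conditional mean by at least $\frac18\gamma\sqrt{mL}$ with probability at least $T^{-1/2}$. It falls short by that much with the same probability. Whatever the estimate, one of these two events forces an error of that size. The layers are conditionally independent, so the chance of avoiding such an error in all of them is at most $(1-T^{-1/2})^{T/2}$. This tends to $0$. (Q.E.D.)

The next construction turns a large spread of prices into a large number of thin layers.

**Lemma 7**

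Let $a>0$ be sufficiently small, depending only on $k$. There is a bump family with $m\asymp a^{-d/2}$ bits per layer and with $T_a\asymp\min(\sqrt{M/a},1/a)$ layers. Each layer has an associated slab of volume at most $a$. If $f\ge f_0>0$ on $T$ of these slabs, the corresponding layers form a family of type $(T,m,\gamma)$ with $\gamma\asymp f_0a/m$.

**Proof**

Put $\varphi(x)=x-x^2/8$, $e'=(e_1,\dots,e_d)$ and $\beta=e_k+\sum_{i<k}\varphi(e_i)$. The coordinates $(e',\beta)$ preserve volume, and the region $[0,\frac1{4k}]^d\times[\frac12,\frac34]$ in these coordinates lies in $S$.

For a parameter $0<\lambda\le1/a$, put $h=\sqrt a$ and $\tau=\sqrt{a/\lambda}\ge a$. Pack the region with cells of size $h\times\dots\times h\times\tau$, centred at points $(e'_j,\beta_l)$. There are $\lfloor1/(4\tau)\rfloor$ layers of $m\asymp a^{-d/2}$ cells each.

Fix a smooth function $0\le\chi\le1$, compactly supported in $(-\frac12,\frac12)^k$ and equal to $1$ on $[-\frac14,\frac14]^k$. For a small constant $c$, put

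$$u_\sigma=\beta+ca\sum_{l,j}\sigma_{lj}\,\chi\Big(\frac{e'-e'_j}{h},\frac{\beta-\beta_l}{\tau}\Big),\qquad z_\sigma=\psi(u_\sigma).$$

We require $\psi'>0$ and $\psi''<0$ everywhere, and $-\psi''/\psi'=\lambda$ on $[\beta_l-\tau,\beta_l+\tau]$ for each layer in use.

*Concavity.* Let dots denote derivatives along a line with direction $\xi=(\xi',\xi_k)\ne0$ in the original coordinates. Inside a cell,

$$\dot u=(1+O(c))\dot\beta+O(c\sqrt a\,|\xi'|),\qquad \ddot u=-\tfrac14|\xi'|^2+O(c)\big(|\xi'|^2+\lambda\dot\beta^2\big).$$

Since $\lambda a\le1$, for small $c$ we have $\lambda\dot u^2\ge\frac14\lambda\dot\beta^2-O(c^2)|\xi'|^2$. Hence

$$\ddot z=\psi'(u)(\ddot u-\lambda\dot u^2)\le-\tfrac18\psi'(u)\big(|\xi'|^2+\lambda\dot\beta^2\big)<0 .$$

Outside the cells in use, $\ddot z=-\frac14\psi'|\xi'|^2+\psi''\dot\beta^2<0$.

*Prices.* For small $c$, the partial derivatives of $u_\sigma$ lie in $[0.7,1.05]$ and its values lie in $[0,k+1]$. Take

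$$\lambda=\frac{\min(M,1/a)}{4(k+1)},\qquad \psi'(u)\ \text{proportional to}\ \exp(-\lambda u).$$

Then $\psi'$ varies by a factor at most $\Gamma^{1/4}$. Since $1.5\,\Gamma^{1/4}\le\Gamma$, a scaling of $\psi$ puts all the partial derivatives of $z_\sigma$ in $[1,\Gamma]$. This $\lambda$ gives the stated number of layers.

*Levels.* Let $t_l=\psi(\beta_l)$. The slab of layer $l$ is the part of the region with $\beta_l-ca\le\beta<\beta_l$. The event $z_\sigma\ge t_l$ depends on $\sigma$ only within this slab, and there only through the bit of the cell. So $G_\sigma(t_l)$ has the additive form (5). Turning on $\sigma_{lj}$ adds at least the part of the slab with $\|e'-e'_j\|_\infty\le h/4$. Thus $\gamma_{lj}\ge f_0\,ca\,(h/2)^d$. (Q.E.D.)

## Proof that the bounds match

In the theorems, $k\ge2$ is fixed, $\Gamma\ge2$, and $\varepsilon$ is below a positive constant. Algorithms must succeed on all of $\mathcal P(\Gamma)$.

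**Theorem 1**

Let $D\ge1$. For the worst density $f\le D$, the least number of deterministic solves giving error $\varepsilon$ has order

$$(D/\varepsilon)^{(k-1)/2}\,\min\big(1/\varepsilon,\ \sqrt{DM/\varepsilon}\big).$$

If all the solves must be chosen in advance, the order is $(D/\varepsilon)^{(k-1)/2}/\varepsilon$ for every $\Gamma\ge2$. For each regular density, both statements hold with $D$ replaced by $1$ in the formulas.

**Proof**

Lemma 2 gives the bound with $1/\varepsilon$, using solves chosen in advance. If the other term of the minimum is smaller, then $M\le1/\varepsilon$, and Lemma 4 applies with $\delta=\varepsilon/(5D)$.

For the lower bound, use Lemma 7 with $a=C\varepsilon/D$, where $C$ is a large constant. Keep $T=\min(T_a,\lfloor1/(Da)\rfloor)$ layers. Their slabs have total volume at most $1/D$. Let $f=D$ on a subset of $S$ of volume $1/D$ that contains them. Then $\gamma m\asymp C\varepsilon$, so Lemma 6(a) shows that $Tm/2$ solves are needed. This is the stated order. For a regular density, take $a=C\varepsilon$ and keep all the layers.

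For solves chosen in advance, build the cells of Lemma 7 with $\lambda=1/(400a)$. There are now order $1/a$ layers. Keep $T\asymp1/\varepsilon$ of them and define $f$ as before. A list of fewer than $Tm/2$ points misses the interiors of half the cells of some layer. Place bumps in that layer only.

We now need $-\psi''/\psi'=\lambda$ only on one interval of length $2\tau$, where its integral is $2\lambda\tau=0.1$. Extend $-\psi''/\psi'$ to a continuous positive function with total integral at most $0.15$. Then $\psi'$ varies by a factor less than $2^{1/4}$, and the rest of Lemma 7 is unchanged. Turning on the missed bumps changes no answer, and it changes $G$ by more than $2\varepsilon$. (Q.E.D.)

Letting $D\to\infty$ shows that no deterministic bound independent of the density exists, even for $k=2$ and $\Gamma=2$.

**Theorem 2**

For a regular density, the least number of randomized solves giving error $\varepsilon$ has order

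$$\delta^{-k/2}\min(M,1/\delta)^{1/2},\qquad\text{where }\ \delta=\big(\varepsilon^2/\log(1/\varepsilon)\big)^{2/(k+3)}.$$

**Proof**

We have $\delta^{(k+3)/4}\sqrt{\log(1/\delta)}\asymp\varepsilon$. If $M\le1/\delta$, apply Lemma 5. Otherwise apply Lemma 2 with accuracy $\delta$, and then Lemma 3 with $n\asymp\delta^{-(k+1)/2}$. Either way the error is $O(\varepsilon)$ at the stated cost. Replacing $\delta$ by a small multiple of itself brings the error below $\varepsilon$.

For the lower bound, use all the layers of Lemma 7 with $a=C\delta$. Then $\log T_a\asymp\log(1/a)$, and

$$\gamma\sqrt{m\log T_a}\asymp a^{(k+3)/4}\sqrt{\log(1/a)}.$$

For large $C$, Lemma 6(b) shows that $T_am/4$ solves do not suffice. (Q.E.D.)

**Theorem 3**

For the worst distribution with independent components, error $\varepsilon$ takes order $\varepsilon^{-k}$ deterministic solves and order $(\varepsilon^{-2}\log(1/\varepsilon))^{k/(k+1)}$ randomized solves.

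**Proof**

Solve the program on the product grid of the quantiles of orders $0,1/q,\dots,1$. Let $K'_t$ be the upward closure of the grid points with $z\ge t$. Generate each $\tilde e_i$ from a uniform variable by its quantile function. Rounding these uniform variables down and up to multiples of $1/q$ gives random grid points $e^-\le\tilde e\le e^+$. Their laws differ by at most $k/q$ in total variation. Hence

$$\Pr(K'_t)\ge\Pr(z(e^-)\ge t)\ge\Pr(z(e^+)\ge t)-k/q\ge G(t)-k/q .$$

So $O(q^k)$ solves give deterministic error $O(1/q)$. By Lemma 3 with $n=q^k$, they give randomized error $O(q^{-(k+1)/2}\sqrt{\log q})$.

For the lower bounds, choose $x_1,\dots,x_q\in(0,1)$ with $\varphi(x_n)=n/(2q)$. For each integer $l$ with $q/2<l\le q$, let layer $l$ consist of the grid points $(x_{n_1},\dots,x_{n_k})$ with $\sum_i n_i=l$ and $n_1,\dots,n_d\le q/(2k)$. There are $T\asymp q$ layers of $m\asymp q^d$ points each. Put

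$$z_\sigma=\tfrac32\Big(\sum_i\varphi(e_i)+\eta\sum_{l,j}\sigma_{lj}\chi_{lj}\Big).$$

Here the $\chi_{lj}$ are smooth bumps with disjoint supports. Each equals $1$ near its own grid point and vanishes near all the others. For small $\eta>0$ this is a bump family with prices in $[1,2]$.

Let each $\tilde e_i$ be uniform on $q$ equal and sufficiently short intervals around the $x_n$. Then (5) holds with $t_l=\frac32(\frac l{2q}+\frac\eta2)$ and $\gamma=q^{-k}$. Lemma 6 shows that both errors obtained above are of the best order for a small multiple of $q^k$ solves. Solving for $q$ in terms of $\varepsilon$ finishes the proof. (Q.E.D.)

## Variance and higher moments

Fix $r>1$ and write $\mu_r(z)=E|z(\tilde e)-Ez(\tilde e)|^r$. Constants may now also depend on $r$.

**Theorem 4**

Let $f$ be regular, and restrict $\mathcal P(\Gamma)$ to programs with no zero shadow price. The least number of deterministic solves giving $\mu_r(z)$ to relative error $\varepsilon$ has order $\varepsilon^{-k/2}M^k$.

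**Proof**

If $u\ge0$ is convex on $S$ and $u(\mathbf 1)=0$, then $u(e)-u(\frac{e+\mathbf 1}2)\ge u(e)/2$. Subtract $Eu$ from both terms on the left and take $L^r$ norms. Since $f$ is regular, this gives

$$Eu^r=O(\mu_r(u)). \tag{6}$$

*Upper bound.* Extend $z$ to $S'=[-1/\Gamma,1]^k$ as the minimum of its affine pieces, and put $u=t^*-z$. Both $u$ and $u^r$ are nonnegative, convex and nonincreasing. Reflecting the negative coordinates of a point changes $u$ by at most $2k$. Also $\int_Su\ge k/2$, because all prices are at least $1$. So $\int_{S'}v=O(\int_Sv)$ for $v=u$ and for $v=u^r$.

On each axis take the nodes $((1+\eta)^j-1)/\Gamma$ below $1$, for $j\ge0$, together with $1$. There are $O(M/\eta)$ of them. On $[0,1]$, the trapezoidal rule with these nodes overestimates the integral of $x\mapsto(s-x)_+$ by at most

$$\tfrac18\eta^2(s+1/\Gamma)^2=\tfrac14\eta^2\int_{-1/\Gamma}^1(s-x)_+\,dx,\qquad -1/\Gamma\le s\le1 .$$

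A nonnegative, convex, nonincreasing Lipschitz function of one variable is a nonnegative mixture of such functions and a constant. Applying the estimate in each coordinate in turn gives

$$\int_S(Iv-v)=O(\eta^2)\int_{S'}v=O(\eta^2)\int_Sv\qquad(v=u,\ u^r),$$

where $I$ is multilinear interpolation on the product grid.

Put $\hat u=Iu$. Then $u\le\hat u$ and $\hat u^r\le I(u^r)$. So $E(\hat u-u)=O(\eta^2)Eu$ and $E(\hat u^r-u^r)=O(\eta^2)Eu^r$. Pointwise,

$$\big|\,|\hat u-Eu|^r-|u-Eu|^r\big|\le(\hat u^r-u^r)+r(Eu)^{r-1}(\hat u-u).$$

Recentring $\hat u$ at $E\hat u$ changes its $L^r$ norm by at most $E(\hat u-u)$. By (6), $\mu_r(\hat u)=(1+O(\eta^2))\mu_r(z)$. Take $\eta$ to be a small multiple of $\sqrt\varepsilon$.

*Lower bound.* Put $\Lambda=M/(2k+2)$ and $x_0=1/(\exp\Lambda-1)$, so that $x_0=O(1)$. Use the coordinates $s_i=\log(1+e_i/x_0)\in[0,\Lambda]$, and let

$$v=\exp\Big(-\frac1r\sum_is_i\Big).$$

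Then $v^r\,de$ is a constant multiple of $ds$. On $[0,\frac12]^k$, $v$ exceeds $v(\mathbf 1)$ by a factor bounded away from $1$. Applying (6) to $v-v(\mathbf 1)$ therefore gives $Ev^r=O(\mu_r(v))$.

Cut the $s$-cube into $n^k$ cells of side $h=\Lambda/n\le1$. Fix a small constant $\theta$. In cell $j$ place a scaled copy $\chi_j$ of a fixed smooth bump with values in $[0,1]$, equal to $1$ on all but a fraction $\theta$ of the cell. Put $X=\sum_j\sigma_j\chi_j$ and $v_\sigma=v(1+ch^2X)$.

The matrix with entries $(e_i+x_0)(e_j+x_0)\partial_i\partial_jv$ is at least $v/r$ times the identity. The perturbation changes it by $O(c)v$, with a constant depending on $\theta$. The partial derivatives of $-v_\sigma$ are $(1+O(c))v/(r(e_i+x_0))$, and they vary by a factor at most $(1+O(c))\sqrt\Gamma$. So for small $c$, a common multiple of the functions $-v_\sigma$ is a bump family.

Let $\omega_0=|v-Ev|^{r-1}\operatorname{sgn}(v-Ev)$ and $\omega=\omega_0-E\omega_0$. Then $E(\omega v)=\mu_r(v)$ and $\|\omega\|_{r/(r-1)}\le2\mu_r(v)^{1-1/r}$. The set $\{\omega>0\}$ is cut out by a half-space in $s$.

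Suppose an algorithm makes at most $\theta n^k$ solves on $\sigma=0$. Turn on the unseen bits whose cells lie in $\{\omega>0\}$. Then $X$ equals the indicator of $\{\omega>0\}$ outside a set $B$ that fills a fraction $O(\theta+1/n)$ of the $s$-cube. Thus $E(v^r1_B)=O(\theta+1/n)\mu_r(v)$. For small $\theta$ and large $n$, Hölder's inequality gives

$$E(\omega vX)\ge E(\omega_+v)-E(|\omega|v1_B)\ge\tfrac12\mu_r(v).$$

Since $\mu_r$ is a convex functional,

$$\mu_r(v_\sigma)\ge\mu_r(v)+rch^2E(\omega vX)\ge(1+\tfrac12ch^2)\,\mu_r(v).$$

Choose $n$ so that $h$ is about a large constant times $\sqrt\varepsilon$. The algorithm then fails on one of the two programs, and $n^k\asymp\varepsilon^{-k/2}M^k$. (Q.E.D.)

## Consequences for the milk grid problem

The model of [1] has four independent truncated normal supplies, so its density is regular. An extra tonne of milk is worth between 1.0 and 2.5 thousand rupees. The edges of the box are proportional to 650, 500, 150 and 150. After scaling, the program lies in $\mathcal P(11)$.

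On this class, the distribution of revenue takes order $\varepsilon^{-2}$ deterministic solves. It takes order $\varepsilon^{-5/2}$ if the scenarios are fixed beforehand, and order $\varepsilon^{-4}$ if the guarantee must cover all independent supplies. Randomization brings the first order down to $\varepsilon^{-8/7}\log^{4/7}(1/\varepsilon)$, against $\varepsilon^{-2}$ for plain sampling. These orders describe the worst program in the class. They are not lower bounds for the particular program in [1].

## Conclusion

The extensions proposed in [1] have different costs. For regular densities, the deterministic cost of the distribution function depends on the spread of prices through $\sqrt{\log\Gamma}$, until that factor reaches $\varepsilon^{-1/2}$. With positive prices, the cost of the variance in relative error depends on it through $(\log\Gamma)^k$. A deterministic bound for the distribution function that is free of the input distribution exists for independent components, but not in general.

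We have counted only solves and have not optimized the dependence on $k$. The programs in the lower bounds grow as $\varepsilon$ decreases, and the list in Lemma 2 is obtained by an existence argument. The lower bounds do not apply to algorithms that read the constraint matrices.
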